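# A variational maximum principle on clusters of characteristics for semi-linear hyperbolic systems controlled by initial-boundary conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study control by initial-boundary conditions of a diagonal semi-linear hyperbolic system in one space variable, with $C^1$ speeds of constant sign. Needle variations made at different boundary points can interact in the first order. We group such points into countable clusters and prove a variational maximum principle in which the control is changed simultaneously at any finite number of points of a cluster. The speeds may coincide anywhere, and nonlinear reflection and finitely many integral constraints are allowed. The principle contains Arguchintsev's one-point condition and is strictly stronger even under his hypotheses. For bounded control sets, and under two geometric conditions which hold for constant speeds and for strictly hyperbolic $2\times2$ systems, it is equivalent to first-order stationarity of the Lagrangian under all variations on sets of small measure. Its strict, normal form is then sufficient for local optimality with respect to these variations. Neither geometric condition can be omitted.

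**Keywords:** optimal control; hyperbolic systems; boundary conditions; variational maximum principle; sufficient optimality condition

**AMS Subject Classifications:** 49K20; 35L50; 37A20

## 1. Introduction

In models of wave propagation, chemical reactors and structured populations, a hyperbolic system can often be influenced only through its initial and boundary data. A needle variation of these data is carried along characteristics without becoming small in amplitude. For this reason the pointwise maximum principle fails [16], although its linearized form is valid [6,8].

Arguchintsev [1], see also Arguchintsev and Poplevko [3], found a substitute. If the speeds are everywhere distinct and waves are not reflected, then almost every value of an optimal control solves an auxiliary problem for ordinary differential equations on the characteristics issuing from the corresponding point. Conditions of this variational type go back to Srochko's work on distributed controls [13]. Terletsky and Lutkovskaya [14] obtained one for a nonlinear wave equation with nonlinear boundary conditions. Later papers, such as [2,4], use exact increment formulas for linear systems whose boundary data obey controlled differential equations.

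The present article starts from the observation that the condition of [1] does not exhaust the first-order information. Characteristics from two distant points may arrive at the same point of the boundary, where the cost couples them. Reflections and coinciding speeds produce further interactions. We obtain the following results.

- Theorem 3.1 is a maximum principle for simultaneous changes of the control at finitely many interacting points. It needs no separation of the speeds, and it admits nonlinear reflection and integral constraints. Theorem 3.1 of [1] is its one-point case.
- Theorem 4.1 shows that, for bounded control sets and under two conditions on the characteristics, variations on sets of small measure give no further first-order condition on the Lagrangian. It also gives a sufficient condition for local optimality.
- Section 5 shows, within the example of [1], that $N+1$ points give a stronger condition than $N$ points, for every $N$. It also shows that neither condition on the characteristics can be dropped from Theorem 4.1.

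A related interaction of distant control values is known for ordinary differential equations with delayed controls; see Warga and Zhu [15] and the integral Weierstrass condition of Boccia and Vinter [5]. We use the increment method as in [1], the standard penalization based on Ekeland's principle [10], and basic facts on measured equivalence relations [9,11].

## 2. Problem statement

In the rectangle $P=S\times T$, $S=[s_0,s_1]$, $T=[t_0,t_1]$, with points $p=(s,t)$, consider the system

$$\frac{\partial x}{\partial t}+\mathbf A(p)\frac{\partial x}{\partial s}=f(x,p),\qquad \mathbf A=\operatorname{diag}(a_1,\dots,a_n).\tag{1}$$

Each $a_i\in C^1(P)$ is positive, negative or zero throughout $P$. Nothing is assumed about the differences $a_i-a_j$.

The boundary $\Gamma$ of $P$ carries the length measure, written $d\gamma$ or $|\cdot|$. The sets of incoming and outgoing indices at $\gamma\in\Gamma$ are as follows.

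| Side | $\mathrm{In}(\gamma)$ | $\mathrm{Out}(\gamma)$ |
|---|---|---|
| $\Gamma_0=S\times\{t_0\}$ | all $i$ | none |
| $\Gamma_1=\{s_0\}\times(t_0,t_1]$ | $a_i>0$ | $a_i<0$ |
| $\Gamma_2=\{s_1\}\times(t_0,t_1]$ | $a_i<0$ | $a_i>0$ |
| $\Gamma_3=(s_0,s_1)\times\{t_1\}$ | none | all $i$ |

The corresponding subvectors of the state satisfy

$$x^{\rm in}(\gamma)=g(x^{\rm out}(\gamma),u(\gamma),\gamma).\tag{2}$$

A *control* is a bounded Borel function $u$ on $\Gamma$ with values in $U_k$ on $\Gamma_k$. The $U_k$ are arbitrary non-empty subsets of Euclidean spaces, except that $U_3$ is a single point. Put

$$J_l(u)=\int_\Gamma\varphi_l(x^{\rm out},u,\gamma)\,d\gamma+\iint_P\Phi_l(x,p)\,dp,\qquad l=0,\dots,q.\tag{3}$$

The problem is

$$J_0(u)\to\min,\qquad J_l(u)\le0\ \ (1\le l\le q'),\qquad J_l(u)=0\ \ (q'<l\le q).\tag{4}$$

Local optimality always refers to the distance $d(u,v)=|\{u\ne v\}|$. Writing $y$ for the state argument, we make two suppositions.

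1. The functions $f,g,\varphi_l,\Phi_l$ are Borel, jointly continuous in the state and the control, and differentiable in $y$. The derivatives $f_y,g_y$ are bounded.
2. While the state and the control stay in bounded sets, these functions and their $y$-derivatives are bounded, and the derivatives are continuous in $y$ uniformly with respect to all arguments.

In [1] one has $q=0$, the function $g$ does not depend on $x^{\rm out}$, and the speeds are everywhere distinct.

Let $\gamma_i(p)$ be the initial point of the $i$-th characteristic through $p$. For $i\in\mathrm{In}(\gamma)$, let $c_i(\gamma,t)\in P$, $t\in T_i(\gamma)=[t(\gamma),\tau_i(\gamma)]$, be the characteristic issuing from $\gamma$, and let $\theta_i(\gamma)$ be its end point. Put $\kappa_i=1$ on $\Gamma_0\cup\Gamma_3$ and $\kappa_i=|a_i|$ on $\Gamma_1\cup\Gamma_2$. The function

$$w_i(\gamma,t)=\kappa_i(\gamma)\exp\int_{t(\gamma)}^t\partial_sa_i(c_i(\gamma,\tau))\,d\tau$$

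lies between two positive constants. It gives the Jacobians of $p=c_i(\gamma,t)$ and of $\theta_i$:

$$dp=w_i(\gamma,t)\,d\gamma\,dt,\qquad \kappa_i(\theta_i)\,d\theta_i=w_i(\gamma,\tau_i)\,d\gamma.\tag{5}$$

The state $x=x^u$ is the bounded Borel solution of

$$x_i(p)=g_i(x^{\rm out}(\gamma),u(\gamma),\gamma)+\int_{t(\gamma)}^tf_i(x(c),c)\,d\tau,\qquad \gamma=\gamma_i(p),\quad c=c_i(\gamma,\tau).\tag{6}$$

We require (6) at *every* point. A change of the control at one point therefore has a well-defined effect on the state.

To solve (6), introduce, in the same notation, the positive operator

$$(Lz)_i(p)=\sum_{j\in\mathrm{Out}(\gamma)}z_j(\gamma)+\sum_{j=1}^n\int_{t(\gamma)}^tz_j(c)\,d\tau=(L'z)_i(p)+(L''z)_i(p).$$

Let $\Lambda$ bound the entries of $f_y$ and $g_y$. The time needed to cross $S$ is bounded below, so $L'$ is nilpotent. Neither operator uses later times, and $L''$ integrates in time. Hence the products of $\Lambda L'$ and $\Lambda L''$ containing the latter exactly $k$ times have total norm at most $C^{k+1}/k!$ on bounded functions. Thus

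$$\sum_{k\ge0}\|(\Lambda L)^k\|<\infty.\tag{7}$$

Successive approximations now give a unique solution of (6). They also show that the solution is jointly Borel in $p$ and in any parameter on which the control depends in a Borel way. Almost everywhere it is the usual generalized solution.

## 3. Necessary optimality condition

Call two points of $\Gamma$ *linked* in either of the following cases:

- they are the two ends of a characteristic;
- they are the initial points of two characteristics which *overlap*, that is, coincide for a set of times of positive measure.

Let $\sim$ be the equivalence relation generated by the links. Its classes $[\gamma]$ are called *clusters*. They depend only on $\mathbf A$ and $P$.

Characteristics of one family are disjoint, so only countably many of them overlap a given curve. Hence clusters are finite or countable. The links form a Borel set by Fubini's theorem, and $\sim$ is Borel by the Lusin–Novikov theorem [12, Theorem 18.10].

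The clusters meeting a null set have a null union. Indeed, the maps $\theta_i^{\pm1}$ preserve null sets. Also, the characteristics issuing from a null set cover zero area, so by (5) almost no characteristic overlaps one of them.

For such a relation, Feldman and Moore [11] proved the following. Its classes are the orbits of a countable group $\mathcal G$ of Borel bijections. Moreover, there is a Borel function $\rho>0$ such that, for all Borel $k\ge0$,

$$\int_\Gamma\sum_{\gamma\in[\gamma']}k(\gamma,\gamma')\,d\gamma'=\int_\Gamma\sum_{\gamma'\in[\gamma]}k(\gamma,\gamma')\rho(\gamma,\gamma')\,d\gamma,\tag{8}$$

and $\rho(\gamma,\gamma')\rho(\gamma',\gamma'')=\rho(\gamma,\gamma'')$ outside a null union of clusters. We discard such null unions when necessary, in particular the clusters of the corners.

The weight $\rho$ is explicit. For the two kinds of links it is, almost everywhere,

$$\rho(\gamma,\theta_i(\gamma))=\frac{w_i(\gamma,\tau_i)}{\kappa_i(\theta_i(\gamma))},\qquad \rho(\gamma,\gamma')=\frac{w_i(\gamma,t)}{w_j(\gamma',t)}.\tag{9}$$

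In the second formula, $t$ is almost any time with $c_i(\gamma,t)=c_j(\gamma',t)$. The first formula follows from (5). For the second, integrate a test function over $\{p:\gamma_i(p)\sim\gamma_j(p)\}$ in the $i$-th and in the $j$-th coordinates (5), and compare the results by (8).

Let $m$ be the measure on $P$ equal to area in the interior and to length on $\Gamma$. Its counterpart on a cluster is the measure $m_\gamma$ given by

$$\int k\,dm_\gamma=\sum_{\gamma'\in[\gamma]}\rho(\gamma,\gamma')\Big[k(\gamma')+\sum_{i\in\mathrm{In}(\gamma')}\int_{T_i(\gamma')}\frac{k}{N_i}\big(c_i(\gamma',t)\big)\,w_i(\gamma',t)\,dt\Big].$$

Here $N_i(p)=\#\{j:\gamma_j(p)\sim\gamma_i(p)\}$, so that overlapping arcs are counted once. Put $R(p)=[p]$ for $p\in\Gamma$, and $R(p)=\bigcup_i[\gamma_i(p)]$ for interior points. In the interior, a sum over $R(p)$ equals $\sum_iN_i^{-1}\sum_{\gamma\sim\gamma_i(p)}$. Therefore (5) and (8) give, for non-negative or absolutely integrable $k$,

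$$\int_P\sum_{\gamma\in R(p)}k(p,\gamma)\,dm(p)=\int_\Gamma\int k(p,\gamma)\,dm_\gamma(p)\,d\gamma.\tag{10}$$

Fix a process $\{u,x\}$ and a vector $\lambda\in\mathbb R^{q+1}$. Put $J=\sum\lambda_lJ_l$, $\varphi=\sum\lambda_l\varphi_l$, $\Phi=\sum\lambda_l\Phi_l$, and

$$H(y,p)=\langle\psi(p),f(y,p)\rangle-\Phi(y,p),$$

$$h(y,v,\gamma)=\sum_{i\in\mathrm{In}(\gamma)}\kappa_i(\gamma)\psi_i(\gamma)g_i(y,v,\gamma)-\varphi(y,v,\gamma).$$

The function $\psi$ solves the conjugate problem

$$\frac d{dt}(w_i\psi_i)=-w_iH_{y_i}(x,p)\ \text{ along }c_i,\qquad \kappa_i\psi_i=h_{y_i}(x^{\rm out},u,\gamma)\ \text{ for }i\in\mathrm{Out}(\gamma).\tag{11}$$

If an end point is a corner, we prescribe zero there. After time reversal, (11) is a linear problem of the form (1), (2). It therefore has a unique bounded solution, which is linear in $\lambda$.

For a control $v$, let $\Delta x=x^v-x$ and define the excess function

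$$W(p;v)=\begin{cases}H(x^v,p)-H(x,p)-\langle H_y(x,p),\Delta x\rangle,&p\notin\Gamma,\\[2pt] h(x^{v,\rm out},v,p)-h(x^{\rm out},u,p)-\langle h_y(x^{\rm out},u,p),\Delta x^{\rm out}\rangle,&p\in\Gamma.\end{cases}$$

Let $V(\gamma)$ be the set of controls that differ from $u$ at only finitely many points, all lying in $[\gamma]$. Put

$$I(v,\gamma)=\int W(p;v)\,dm_\gamma(p),\qquad v\in V(\gamma).$$

We show below that, for almost every $\gamma$, all these integrals converge absolutely. Clearly $I(u,\gamma)=0$.

**THEOREM 3.1** *Let the process $\{u,x\}$ be locally optimal for problem* (1)–(4), *under the suppositions of Section 2. Then there is a vector $\lambda$ with*

$$|\lambda|=1,\qquad\lambda_0,\dots,\lambda_{q'}\ge0,\qquad\lambda_lJ_l(u)=0\quad(1\le l\le q'),\tag{12}$$

*such that for almost every $\gamma\in\Gamma$*

$$I(u,\gamma)=\max_{v\in V(\gamma)}I(v,\gamma).\tag{13}$$

*In particular, $\lambda_0=1$ if $q=0$.*

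For $v\in V(\gamma)$, the component $x_i^v$ differs from $x_i$ only on the $i$-th characteristics issuing from $[\gamma]$ (Lemma 3.3). On these curves, (6) is a finite or countable system of ordinary differential equations. They are coupled through $g$ at the end points and through $f$ on overlaps. So (13) is a problem of control by initial values for this system.

To compare with [1], let the speeds be everywhere distinct. Then only finitely many characteristics are perturbed. Almost everywhere on an $i$-th characteristic we have $N_i=1$ and $\Delta x_j=0$ for $j\ne i$. By (11),

$$\frac d{dt}(w_i\psi_i\Delta x_i)=w_i(\psi_i\Delta f_i-H_{y_i}\Delta x_i).\tag{14}$$

Integrating this identity and cancelling the end terms by (9) and (11), we find

$$I(v,\gamma)=\sum_{\gamma'\in[\gamma]}\rho(\gamma,\gamma')\Big\{-\Delta\varphi(\gamma')+\sum_{i\in\mathrm{In}(\gamma')}\int_{T_i(\gamma')}\Big[\sum_{j\ne i}\psi_j\Delta f_j-\Delta\Phi\Big]w_i\,dt\Big\}.\tag{15}$$

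In the setting of [1], if the control is changed at the single point $\gamma=(\xi,t_0)$, this is the difference $J(v,\xi)-J(u(\xi),\xi)$ of [1, Theorem 3.1]. When several points are changed, $\Delta\varphi$ involves all the arriving perturbations together. The condition then no longer splits into one-point conditions.

The proof of Theorem 3.1 rests on three lemmas. In them the sets $U_k$ are assumed bounded, and $C$ denotes constants independent of the varied controls.

**LEMMA 3.2** *For every control $v$, we have $J(u)-J(v)=\int_PW(p;v)\,dm$.*

*Proof* Identity (14) holds for every $v$ and for arbitrary speeds. Integrate it over all characteristics and use (5):

$$\int_\Gamma\Big[\sum_{\mathrm{Out}}\kappa_i\psi_i\Delta x_i-\sum_{\mathrm{In}}\kappa_i\psi_i\Delta g_i\Big]d\gamma=\iint_P\big[\langle\psi,\Delta f\rangle-\langle H_y,\Delta x\rangle\big]dp.$$

The first sum is $\langle h_y,\Delta x^{\rm out}\rangle$. Substitution into $\int W\,dm$ leaves $-\int\Delta\varphi\,d\gamma-\iint\Delta\Phi\,dp$. $\square$

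For a bounded Borel function $\sigma\ge0$ on $\Gamma$, put $(B\sigma)_i(p)=\sigma(\gamma_i(p))$ and

$$K_i\sigma=\Big(\sum_{k\ge0}(\Lambda L)^kB\sigma\Big)_i.$$

Let $K\sigma=\sum_iK_i\sigma$ in the interior, and $K\sigma=\sigma+\sum_{i\in\mathrm{Out}}K_i\sigma$ on $\Gamma$. Then $K_i(p,E)=K_i1_E(p)$ and $K(p,E)=K1_E(p)$ are measures in $E$. By (7), their masses are at most $C$.

**LEMMA 3.3**

(a) *For any controls $v,v'$, we have $|x_i^v-x_i^{v'}|\le K_i\sigma$, where*
$$\sigma=|g(x^{v,\rm out},v,\cdot)-g(x^{v,\rm out},v',\cdot)|\le C1_{\{v\ne v'\}}.$$

(b) *For every bounded Borel $\sigma\ge0$, we have $\int_PK\sigma\,dm\le C\int_\Gamma\sigma\,d\gamma$.*

(c) *$K_i(p,\{\gamma\})=0$ unless $\gamma\sim\gamma_i(p)$. Hence $K(p,\{\gamma\})=0$ unless $\gamma\in R(p)$.*

(d) *There is a bounded non-decreasing function $\omega$ with $\omega(0+)=0$ such that, whenever $v=v'=u$ outside $E$,*

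$$|W(p;v)-W(p;v')|\le\omega(K(p,E))\,K(p,\{v\ne v'\}).\tag{16}$$

*Proof* (a) The vector $z$ of moduli of the differences satisfies $z\le\Lambda Lz+B\sigma$. Iterate, using (7).

(b) The vector $(K_i\sigma)$ is the state of the linear problem with $f_i=\Lambda\sum_jy_j$, $g_i=\Lambda\sum_{\mathrm{Out}}y_j+\sigma$ and control $\sigma$. Apply Lemma 3.2 to it with $\Phi=\sum_jy_j$, $\varphi=\sum_{\mathrm{Out}}y_j$ and reference control $0$. The excess function vanishes in the interior and has modulus at most $C\sigma$ on $\Gamma$.

(c) Consider the property "$z_i(p)=0$ whenever $\gamma_i(p)\not\sim\gamma$". It holds for $z=B1_{\{\gamma\}}$, and we check that $L$ preserves it. Let $\gamma_i(p)\not\sim\gamma$. The characteristics ending at $\gamma_i(p)$ start outside $[\gamma]$, so $(L'z)_i(p)=0$. Each of the countably many characteristics issuing from $[\gamma]$ meets the $i$-th characteristic through $p$ for a null set of times. Hence $(L''z)_i(p)=0$.

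(d) If $p\notin E$, apply the mean value theorem between the two states. By (a) and supposition 2, the derivative of the excess function in the state is bounded on that segment by $\omega(K(p,E))$, for a suitable modulus $\omega$. If $p\in E$, then $K(p,E)\ge1$, and the difference is at most $CK(p,\{v\neq v'\})$ by (a) and boundedness. It remains to enlarge $\omega$ on $[1,\infty)$. $\square$

By (a) and (b), each $J_l$ is Lipschitz with respect to $d$. Next, (10) and (b) give, for every Borel set $A\subset\Gamma$,

$$\int_A\int K(p,\{\gamma\})\,dm_\gamma\,d\gamma\le\int_PK(p,A)\,dm\le C|A|.$$

Hence $\int K(p,\{\gamma\})\,dm_\gamma\le C$ outside a null union of clusters. Since $m_\gamma=\rho(\gamma,\gamma')m_{\gamma'}$, the function $K(\cdot,F)$ is $m_\gamma$-integrable for every finite $F\subset[\gamma]$. So $I(v,\gamma)$ converges absolutely by (16). For controls equal to $u$ outside $F$, it is continuous in the values on $F$, by (a) and dominated convergence.

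We now describe the variations. A *pattern* consists of

- a Borel set $A\subset\Gamma$;
- maps $\pi_1,\dots,\pi_N\in\mathcal G$ such that the sets $\pi_j(A)$ are disjoint and each lies in one side of $\Gamma$;
- control values $v_1,\dots,v_N$ admissible on the respective sides.

For a control $\tilde u$ and a Borel set $D\subset A$, let $\tilde u[D]$ equal $v_j$ on $\pi_j(D)$ and $\tilde u$ elsewhere. We write $\tilde u[\gamma]$ when $D=\{\gamma\}$. Let $\mathcal A_r$ be the partition of $A$ by half-open dyadic arcs of length $2^{-r}|\Gamma|$. The maps $\pi_j$ preserve null sets, so

$$\max_{D\in\mathcal A_r}d(\tilde u[D],\tilde u)\to0\quad(r\to\infty),\qquad\sum_{D\in\mathcal A_r}d(\tilde u[D],\tilde u)\le|\Gamma|.\tag{17}$$

**LEMMA 3.4**

(a) *For every pattern,*
$$\lim_{r\to\infty}\sum_{D\in\mathcal A_r}\big(J(u)-J(u[D])\big)=\int_AI(u[\gamma],\gamma)\,d\gamma.$$

(b) *As $d(\tilde u,u)\to0$, uniformly in $r$,*
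$$\sum_{D\in\mathcal A_r}\big|J(\tilde u[D])-J(\tilde u)-J(u[D])+J(u)\big|\to0.$$

(c) *If the integral in* (a) *is non-positive for every pattern, then* (13) *holds almost everywhere.*

*Proof* Fix $p$ and define a measure on $A$ by $\mu(D)=K(p,\bigcup_j\pi_j(D))$. Its mass is at most $C$, and $|W(p;u[D])|\le\omega(\mu(D))\mu(D)$ by (16).

(a) We claim that

$$\sum_{D\in\mathcal A_r}W(p;u[D])\to\sum_{\gamma\in A}W(p;u[\gamma]).\tag{18}$$

Given $\varepsilon>0$, call an atom of $\mu$ large if its mass is at least $\varepsilon$. There are finitely many large atoms, and for large $r$ they lie in different cells. If $D$ is the cell of a large atom $\gamma$, then

$$|W(p;u[D])-W(p;u[\gamma])|\le C\mu(D\setminus\{\gamma\})\to0.$$

After the large atoms are subtracted from $\mu$, all cells have mass less than $\varepsilon$ for large $r$. Otherwise there would be a nested sequence of cells of mass at least $\varepsilon$, and its intersection would be one more large atom. The remaining terms on either side of (18) therefore total at most $C\omega(\varepsilon)$ in modulus. This proves (18).

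The sums in (18) are bounded uniformly in $p$ and $r$. By Lemma 3.3(c), only points $\gamma\in R(p)$ contribute on the right. Integrate with respect to $m$, and apply Lemma 3.2 and (10).

(b) Put $\eta=K(p,\{\tilde u\ne u\})$. By (16),

$$|W(p;\tilde u[D])-W(p;\tilde u)-W(p;u[D])|\le\min\{C\eta,\ 2\omega(\eta+\mu(D))\mu(D)\}.$$

Use the first bound for the cells with $\mu(D)\ge\sqrt\eta$, and the second for the others. The sum over $D$ is then at most $C\sqrt\eta+C\omega(\eta+\sqrt\eta)$. As a function of $p$, $\eta$ is bounded and $\int\eta\,dm\le Cd(\tilde u,u)$. Integration proves (b).

(c) Suppose that (13) fails at $\gamma$. By continuity, it fails for a control whose new values $v_j$ belong to fixed countable dense subsets of the $U_k$. The changed points have the form $\pi_j(\gamma)$, and they lie in disjoint dyadic arcs $O_j$, each contained in one side. There are countably many choices of the finite family $(\pi_j,v_j,O_j)$. For each choice, the set

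$$A=\{\gamma:\ \pi_j(\gamma)\in O_j\text{ for all }j,\ \ I(u[\gamma],\gamma)>0\}$$

defines a pattern, and so is null by hypothesis. $\square$

*Proof of Theorem 3.1* First let the $U_k$ be bounded. Controls, identified when equal almost everywhere, form a complete space under $d$. Let $u$ be optimal in the closed ball of radius $r_0$, and let $0<\varepsilon<r_0$. Put $\mathbf J=(J_0,\dots,J_q)$, and let $\Psi(v)$ be the distance from $\mathbf J(v)$ to the closed convex set

$$\{z:\ z_0\le J_0(u)-\varepsilon^2,\quad z_l\le0\ (1\le l\le q'),\quad z_l=0\ (l>q')\}.$$

On the ball, $\Psi$ is continuous and positive, and $\Psi(u)=\varepsilon^2$. Ekeland's principle [10] gives a control $u_\varepsilon$ with $d(u_\varepsilon,u)\le\varepsilon$ such that $\Psi(v)\ge\Psi(u_\varepsilon)-\varepsilon d(v,u_\varepsilon)$ on the ball.

The distance function is differentiable at $\mathbf J(u_\varepsilon)$, with a unit gradient $\lambda^\varepsilon$. Its components with $l\le q'$ are non-negative. Those belonging to constraints inactive at $u$ vanish for small $\varepsilon$. Along a sequence $\varepsilon\to0$ we thus have $\lambda^\varepsilon\to\lambda$, where $\lambda$ satisfies (12).

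Take any pattern. Differentiability, the Lipschitz property of $\mathbf J$ and (17) give

$$\limsup_{r\to\infty}\sum_{D\in\mathcal A_r}\big\langle\lambda^\varepsilon,\mathbf J(u_\varepsilon)-\mathbf J(u_\varepsilon[D])\big\rangle\le\varepsilon|\Gamma|.$$

Replacing $\lambda^\varepsilon$ by $\lambda$ changes the sum by at most $C|\lambda^\varepsilon-\lambda|$. Let $\varepsilon\to0$. Parts (b) and (a) of Lemma 3.4 yield $\int_AI(u[\gamma],\gamma)\,d\gamma\le0$, and part (c) gives (13).

If the $U_k$ are unbounded, apply this result to their intersections with balls of large integer radius, and take a limit point of the resulting multipliers. Since $I$ is linear in $\lambda$, conditions (12) and (13) pass to the limit. $\square$

## 4. Converse statement and sufficient optimality condition

We impose two conditions on the characteristics.

**(G1)** For $i\ne j$, every $i$-th characteristic spends zero time on the boundary, relative to $P$, of the set $Z_{ij}=\{a_i=a_j\}$.

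**(G2)** Outside a null union of clusters, $\sim$ is *hyperfinite*: it is the union of an increasing sequence of Borel equivalence relations with finite classes.

Condition (G1) holds if any two speeds are either identical or everywhere distinct. Condition (G2) holds if the clusters are finite. It also holds if they lie in the orbits of a countable solvable group of Borel maps preserving null sets. Indeed, such an orbit relation is hyperfinite almost everywhere [9], and this property passes to restrictions and subrelations.

In particular, both conditions hold in the following two cases.

- *Constant speeds, with any $n$ and any multiplicities.* In the arc length coordinate, the links are restrictions of finitely many affine maps. These generate a solvable group.
- *Two everywhere distinct speeds, $n=2$.* The links are given by two involutions, each exchanging the ends of the characteristics of one family. These generate a dihedral group.

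We measure the deviation of $v$ from $u$ by $\delta_v=1_{\{v\ne u\}}$. We also allow the choice $\delta_v=|v-u|$ in the *Lipschitz case*. By this we mean that $g,f_y,g_y,\Phi_y,\varphi_y$ are Lipschitz in the state and the control on bounded sets, uniformly in the point.

**THEOREM 4.1** *Let the $U_k$ be bounded, and let* (G1) *and* (G2) *hold. Fix a process $\{u,x\}$ and a vector $\lambda$.*

(a) *Condition* (13) *holds almost everywhere if and only if*
$$J(v)\ge J(u)-o(d(u,v))\quad\text{as }d(u,v)\to0,$$
*uniformly over all controls $v$.*

(b) *Suppose that for some $\alpha>0$, almost every $\gamma$ and all $v\in V(\gamma)$,*

$$I(v,\gamma)\le-\alpha\sum_{\gamma'\in[\gamma]}\rho(\gamma,\gamma')\delta_v(\gamma')^2.\tag{19}$$

*Then, uniformly over all controls $v$,*
$$J(v)-J(u)\ge(\alpha-o(1))\int_\Gamma\delta_v^2\,d\gamma\quad\text{as }d(u,v)\to0.$$
*If in addition $u$ satisfies the constraints and $\lambda$ satisfies* (12) *with $\lambda_0>0$, then $u$ is a strict local minimizer.*

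*Proof* The "if" part of (a) follows from (17) and Lemma 3.4(a),(c). For the rest, fix a control $v$ and put $E=\{v\ne u\}$, $\delta=\delta_v$. For $X\subset\Gamma$, let $v_X$ equal $v$ on $X$ and $u$ elsewhere. Let $\chi_{ij}(p)$ be $1$ if $\gamma_i(p)\not\sim\gamma_j(p)$, and $0$ otherwise.

*Step 1: crossing characteristics.* We show that for each $\eta>0$ there is $C_\eta$ such that

$$\int_{T_i(\gamma)}\chi_{ij}(c)\,\sigma(\gamma_j(c))\,dt\le\eta+C_\eta\int_\Gamma\sigma,\qquad c=c_i(\gamma,t),\tag{20}$$

for all $\gamma,i,j$ and all Borel $\sigma:\Gamma\to[0,1]$.

We may assume $i\ne j$. In the interior of $Z_{ij}$ the two characteristics overlap, so the integrand vanishes there. The compact sets

$$Y_\vartheta=\{|a_i-a_j|\le\vartheta\}\setminus\operatorname{int}Z_{ij}$$

decrease to $\partial Z_{ij}$ as $\vartheta\downarrow0$. The time spent in $Y_\vartheta$ by the $i$-th characteristic through $p$ is upper semicontinuous in $p\in P$, and it decreases to zero by (G1). By Dini's theorem, there is $\vartheta\in(0,1)$ for which this time is at most $\eta$ for all $p$.

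Divide $T_i(\gamma)$ into at most $C/\vartheta$ intervals on which $(a_i-a_j)(c)$ oscillates by at most $\vartheta/2$. Consider an interval containing a time with $|a_i-a_j|>\vartheta$. On it, the point $\gamma_j(c)$ moves monotonically along $\Gamma$ with speed $|a_i-a_j|/w_j\ge\vartheta/C$. The interval therefore contributes at most $C\vartheta^{-1}\int\sigma$. This proves (20).

*Step 2: influence of other clusters.* For $\sigma\ge0$, put

$$\sigma^\sharp(\gamma)=\sum_{j\in\mathrm{In}(\gamma)}K_j\sigma(\theta_j(\gamma)).$$

The function $K_j\sigma$ is non-decreasing along the $j$-th characteristics, so $K_j\sigma(p)\le\sigma^\sharp(\gamma_j(p))$. Also $\sup\sigma^\sharp\le C\sup\sigma$, and $\int\sigma^\sharp\le C\int\sigma$ by (5) and Lemma 3.3(b). Applying (20) to a multiple of $(1_E)^\sharp$, we obtain

$$\beta:=\sup_{\gamma,i,j}\int_{T_i(\gamma)}(\chi_{ij}K_j1_E)(c_i(\gamma,t))\,dt\to0\quad\text{uniformly as }|E|\to0.$$

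Let $z_i(p)=K_i(p,E\setminus[\gamma_i(p)])$. Evaluate the $i$-th component of the equation $(K_j\sigma)_j=B\sigma+\Lambda L(K_j\sigma)_j$ at $p$, taking for $\sigma$ the indicator of $E\setminus[\gamma_i(p)]$. The term $B\sigma$ vanishes. The terms belonging to the same cluster are terms of $\Lambda Lz$, and the others total at most $n\Lambda\beta$. Thus $z\le\Lambda Lz+n\Lambda\beta$, and (7) gives

$$K_i(p,E\setminus[\gamma_i(p)])\le C\beta.\tag{21}$$

Integration in the $i$-th coordinates (5) also gives

$$\iint_P\chi_{ij}\,K_i(\delta^2)\,K_j1_E\,dp\le C\beta\int_\Gamma(\delta^2)^\sharp\le C\beta\int_\Gamma\delta^2.\tag{22}$$

*Step 3: separation of clusters.* We prove that

$$J(u)-J(v)=\int_P\sum_XW(p;v_X)\,dm+o(1)\int_\Gamma\delta^2,\tag{23}$$

where $X$ runs over the clusters. At a given $p$, only the at most $n$ clusters in $R(p)$ contribute.

For $p\in\Gamma$, let $X_*=[p]$. For interior $p$, let $X_*=[\gamma_i(p)]$, where $i$ is the first index maximizing $K_i\delta(p)$. Put

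$$k=K\delta(p),\qquad e=K(\delta1_{\Gamma\setminus X_*})(p)\le k.$$

Compare $v$ with $v_{X_*}$, and compare every other $v_X$ with $u$. If $\delta=1_E$, then (16) gives

$$\Big|W(p;v)-\sum_XW(p;v_X)\Big|\le2\omega(k)e.\tag{24}$$

In the Lipschitz case with $\delta=|v-u|$, inequality (24) holds with $\omega(k)=Ck$. Indeed, the compared controls agree at $p$ when $p\in\Gamma$. The state derivative of the excess function is at most $Ck$ between the compared states, and Lemma 3.3(a) applies with $\sigma\le C\delta$ on the set where the controls differ.

By Cauchy's inequality and (21),

$$k\le C\big(K(\delta^2)\big)^{1/2},\qquad e\le C\big(\beta K(\delta^2)\big)^{1/2}+\sum_j\chi_{ij}K_j\delta,$$

where the last sum is absent on $\Gamma$. In the interior $k\le nK_i\delta$. Since $\delta$ vanishes outside $E$, Cauchy's inequality also gives

$$K_i\delta\,K_j\delta\le K_i(\delta^2)\,K_j1_E+K_j(\delta^2)\,K_i1_E.$$

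Lemma 3.3(b) and (22) now yield

$$\int_Pke\,dm\le C(\sqrt\beta+\beta)\int_\Gamma\delta^2.$$

With Lemma 3.2, this proves (23) for $\delta=|v-u|$. For $\delta=1_E$, use

$$\omega(k)e\le\omega(\vartheta)k+C\vartheta^{-1}ke,\qquad\int_Pk\,dm\le C\int_\Gamma\delta^2,$$

and let first $|E|$ and then $\vartheta$ tend to zero.

*Step 4: passage to finite sets.* Assume (19) with some $\alpha\ge0$. The case $\alpha=0$ is (13). Let $F_r(\gamma)$ be the class of $\gamma$ in the $r$-th relation of (G2), and let $F$ run over these classes. By (10), (19) and (8),

$$\int_P\sum_FW(p;v_F)\,dm=\int_\Gamma\frac{I(v_{F_r(\gamma)},\gamma)}{\#F_r(\gamma)}\,d\gamma\le-\alpha\int_\Gamma\delta^2.\tag{25}$$

For $m$-almost every $p$, the set $R(p)$ contains no discarded cluster. Take a cluster $X\subset R(p)$ and a point $\gamma\in X$. Then $F_r(\gamma)\uparrow X$, and (16) gives

$$\Big|\sum_{F\subset X}W(p;v_F)-W(p;v_X)\Big|\le CK(p,X\setminus F_r(\gamma))\to0.$$

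By bounded convergence, the left side of (25) tends to the integral over $P$ in (23). This proves the "only if" part of (a) and the estimate in (b).

Finally, (12) implies $\lambda_0(J_0(v)-J_0(u))\ge J(v)-J(u)$ whenever $u$ and $v$ satisfy the constraints. This gives the last assertion. $\square$

The expansion (23) uses only (G1). For bounded control sets it is therefore valid for all the systems considered in [1].

## 5. Illustrative examples

In all three examples $T=[0,1]$, $q=0$ and $f=0$. The lateral data are zero, and $x_i(s,0)=u(s)$ for every $i$. We examine the control $u=0$.

**(a) No fixed number of points is enough.** Fix $N\ge1$. Take $S=[0,4N+10]$, $a_1=1/2$, $a_2=-1/2$, $U_0=\{-1,0,1\}$ and

$$J(u)=\int_S\big(x_1(s,1)+x_2(s,1)-b(s)\cos\pi s\big)^2ds,\qquad b(s)=\frac{(N+2-|s-2N-5|)_+}{N+1/2}.$$

This is a case of the example in [1, Section 4]. Extend $v$ by zero outside $S$, and put $Y(s)=v(s-\frac12)+v(s+\frac12)$. The weight $\rho$ equals $1$ between points of the horizontal sides. For $\gamma\in\Gamma_0$, formula (15) becomes

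$$I(v,\gamma)=-\sum_{s\in S}Y(s)^2+2\sum_\xi v(\xi)\big(b(\xi-\tfrac12)-b(\xi+\tfrac12)\big)\sin\pi\xi.$$

Let $v\ne0$ be supported at no more than $N$ points. Split the support into maximal runs $\xi,\xi+1,\dots,\xi+k$. Each run has $Y^2=1$ at its two ends $\xi-\frac12$ and $\xi+k+\frac12$, and at least one end lies in $S$. A run which does not contribute to the second sum thus contributes at most $-1$ to $I$.

Any other run meets $(N+\frac52,3N+\frac{15}2)$, so both its ends lie in $S$. It contributes at most $-2+2N/(N+\frac12)<0$. Hence $u=0$ gives a strict maximum against all changes at $N$ or fewer points.

Now take $\xi_k=N+\frac72+\zeta+k$ for $k=0,\dots,N$, and put $v(\xi_k)=-\operatorname{sign}\sin\pi\xi_k$. The signs alternate, so $Y$ vanishes inside the run. For all small $\zeta>0$,

$$I(v,(\xi_0,0))=-2+\frac{2(N+1)}{N+1/2}\cos\pi\zeta>0.$$

By Theorem 3.1, the control $u=0$ is not even locally optimal. Yet it satisfies the condition of [1] with a strict maximum.

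**(b) Condition (G1) cannot be omitted from Theorem 4.1.** Take $S=[-1,3]$, $a_1=1$, $a_2=1+(s-t)/4$, $U_0=\{0,1\}$ and

$$J(u)=\frac12\int_Su\,ds-\iint_Px_1x_2\,dp.$$

The two families overlap only along their common characteristic $s=t$. The relation $\sim$ is again generated by two involutions, so (G2) holds.

Here $\psi=0$. For $\gamma$ outside the cluster of the origin and $v\in V(\gamma)$, the product $x_1^vx_2^v$ vanishes almost everywhere on each characteristic of $[\gamma]$. Thus (19) holds with $\alpha=1/2$. However, for $v=1_{[0,\varepsilon]}$ the product equals $1$ on the strip $0\le s-t\le\varepsilon$. Hence $J(v)-J(0)=-\varepsilon/2$.

**(c) Condition (G2) cannot be omitted, even for smooth distinct speeds.** We use free groups of Möbius maps close to the identity, a known source of non-hyperfinite relations (compare [7]). Free generating pairs are dense in $PSL_2(\mathbb R)^2$, because each non-trivial relation defines a proper analytic subset.

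Choose disjoint open intervals $O_k\subset(0,\frac12)$, $k\ge1$, and non-degenerate closed intervals $D_k\subset O_k$. Put $D=\bigcup_kD_k$ and $G_1=G_2=\mathrm{id}$. By cutting off Möbius maps which tend to the identity fast enough, we obtain $C^\infty$ diffeomorphisms $G_3,G_4$ of $\mathbb R$ with the following properties:

- they equal the identity outside $\bigcup_kO_k$, and $|G_i'-1|\le0.01$;
- on each $D_k$ they coincide with a free generating pair of Möbius maps;
- $|G_i(D_k)\cap D_k|\ge0.99|D_k|$.

Take $S=[-1,6]$, $n=4$ and $U_0=\{0,1\}$. Let the $i$-th characteristics be the lines $s=\xi+t(G_i(\xi)-\xi+i)$. The speeds are smooth, positive and distinct. Put

$$\begin{aligned}J(u)&=\frac54\int_Su\,ds-\sum_{i=2}^4\int_{i+G_i(D)}x_{i-1}(s,1)\,x_i(s,1)\,ds\\&=\frac54\int_Su\,ds-\sum_{i=2}^4\int_Du(\xi)\,u(1+G_i(\xi))\,G_i'(\xi)\,d\xi.\end{aligned}$$

Join each $\xi\in D$ by edges to the points $1+G_i(\xi)$, $i=2,3,4$. A cycle in this graph stays in one set $O_k\cup(1+O_k)$ and gives a fixed point of a non-trivial word in the $k$-th free pair. So there are no cycles outside countably many clusters.

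Let $v\in V(\gamma)$ have support $F$. By (15), $I(v,\gamma)$ equals $-\frac54\sum_{\gamma'\in F}\rho(\gamma,\gamma')$ plus the weights of the edges inside $F$. By (9), the weight of an edge is at most $1.01$ times the weight of either end. In a finite forest, each edge can be assigned to one of its ends so that no vertex is used twice. Therefore (19) holds with $\alpha=0.24$.

On the other hand, let $v_k$ be the indicator of $D_k\cup(1+D_k)$. Then $d(v_k,0)=2|D_k|\to0$, while

$$J(v_k)-J(0)\le(2.5-2.97)|D_k|=-0.47|D_k|.$$

Thus the necessary condition (13) holds for all speeds admitted in Section 2, but its converse does not. In examples (b) and (c), the first-order descent comes from an exceptional characteristic or from infinite parts of clusters. Conditions (G1) and (G2) together exclude such descent.
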